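\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{On the Erlang Queue with Multiple Arrivals and Multiple Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Erlang queue with multiple arrivals when each of its $k\geq2$ service phases is time-changed by its own inverse stable subordinator. These clocks are independent, have indices $\alpha_j\in(0,1)$, and run whether or not their phase is in progress. Let $\delta=\sum_j(1-\alpha_j)$. The number of services that a permanently busy server completes by time $t$ has order $t^{1-\delta}$, $(\log t)^2$ or $\log t$ according as $\delta<1$, $\delta=1$ or $\delta>1$. We prove a limit theorem in each case. In the last two cases the constants are explicit and do not depend on the service rates. They come from an exact invariant law for a random linear recursion of order $k-1$. For arrivals driven by a further independent clock of index $\beta\in(0,1]$, we find the limit law of the scaled queue length and, if $\beta>1-\delta$, the limiting phase probabilities in closed form.
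\end{abstract}
\maketitle

\section{Introduction}
In the Erlang queue, a service consists of $k$ exponential phases performed one after another. Its transient behaviour was studied by Luchak (1956) and Griffiths {\it et al.} (2006). Pote and Kataria (2025) treated the case in which customers arrive according to the generalized counting process (GCP) of Di Crescenzo {\it et al.} (2016), that is, in batches of size $m\leq l$ at rate $\lambda_m$.

Memory is usually put into such a model by running the whole queue on one inverse stable subordinator, as in Cahoy {\it et al.} (2015), Ascione {\it et al.} (2020) and Pote and Kataria (2025). All transitions then stop and restart together. The queue visits the same states in the same order as the Markovian queue, and its stability condition is unchanged. Butt {\it et al.} (2023) gave the arrivals and a one-phase server two independent clocks (see also Ascione and Caputo (2026)). The Erlang server raises a further question. Its phases may be performed by different resources, each with its own periods of inactivity. How much work can it do when the phases do not share a clock?

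In this paper, we answer this question for $k\geq2$ independent clocks of indices $\alpha_1,\dots,\alpha_k\in(0,1)$. Let $(\alpha)_r$ be the rising factorial and $\psi$ the digamma function, and put
\begin{equation}\label{const}
\delta=\sum_{j=1}^k(1-\alpha_j),\quad U_r=\prod_{j=1}^k\frac{(\alpha_j)_r}{r!},\quad g_j=\sum_{r=0}^\infty U_r\big(\psi(1+r)-\psi(\alpha_j+r)\big),
\end{equation}
and $g=g_1+\dots+g_k$. Let $C(t)$ be the number of services completed by time $t$ by a server that is never idle. We prove the following.
\begin{itemize}
\item If $\delta<1$, then $C(t)$ is almost surely asymptotic to a constant multiple of an inverse stable subordinator of index $1-\delta$. We do not evaluate the multiple.
\item If $\delta=1$, then $\sigma^2C(t)/(\log t)^2$ converges in law to the exit time of Brownian motion from $(-1,1)$, where $\sigma^2=2g\prod_j\Gamma(\alpha_j)$.
\item If $\delta>1$, then $C(t)/\log t\to1/\gamma$ almost surely, where $\gamma=g/\sum_rU_r$.
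\end{itemize}
In all three cases, the probability that this server is in phase $j$ tends to $g_j/g$. So with equal indices $\alpha$, the capacity is polynomial in $t$ only for $k<1/(1-\alpha)$. Beyond that point, faster phases do not change its first-order growth.

The threshold $\delta=1$ is the one for independent stable regenerative sets to intersect (see Hawkes (1977), Fitzsimmons {\it et al.} (1985)). It also occurs in the renewal contact process of Fontes {\it et al.} (2021). For $k=2$, the phase durations form the overshoot chain of an oscillating random walk, whose recurrence was studied by Kemperman (1974) and Rogozin and Foss (1978). For $k=3$, our invariant law gives a beta-hypergeometric law of Asci {\it et al.} (2008). Walks that wait for independent renewal clocks are called passive in the literature on temporal networks (see Speidel {\it et al.} (2015)). We are not aware of earlier versions of the limit theorems for $k\geq3$, or of the invariant law for general $k$.

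In Section \ref{sec2}, we define the queue and show that the phase durations solve a random affine recursion.

In Section \ref{sec3}, we solve the linear part of this recursion. We obtain its invariant law, its growth rate for $\delta>1$ and its variance for $\delta=1$.

In Section \ref{sec4}, we derive the limit theorems for the number of services, the queue length and the phase in progress.

\section{Erlang queue with multiple clocks}\label{sec2}
Fix $k\geq2$, $\alpha_j\in(0,1)$ and $\mu_j>0$ for $1\leq j\leq k$. Put $a_j=1-\alpha_j$ and $\kappa_j=\sin(\pi\alpha_j)/\pi$. Subscripts that label phases are read modulo $k$, and $K$ denotes a finite constant that may change from line to line.

Let $D_j$ be a subordinator with $\E e^{-zD_j(u)}=e^{-uz^{\alpha_j}}$, let $Y_j$ be its inverse and let $\cR_j$ be the closure of its range. The {\it ticks} of clock $j$ are the times $D_j(u)$, where $u$ runs through the points of a Poisson process $P_j$ of rate $\mu_j$. They are the jump times of the fractional Poisson process $P_j(Y_j(t))$. Given $Y_j$, they form a Poisson process with intensity $\mu_j\,\dd Y_j$. They also form a renewal process with renewal density $\mu_js^{\alpha_j-1}/\Gamma(\alpha_j)$, whose gaps have the Mittag-Leffler law with transform $\mu_j/(\mu_j+z^{\alpha_j})$ (see Meerschaert {\it et al.} (2011)). This law has finite moments of all orders in $(-\alpha_j,\alpha_j)$.

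Let $e_j(s)=\inf\big(\cR_j\cap(s,\infty)\big)$. We use the Dynkin--Lamperti laws (see Bertoin (1999)). For $s>0$, the last point of $\cR_j$ before $s$ is $s$ times a $\mathrm{Beta}(\alpha_j,a_j)$ variable, and $(e_j(s)-s)/s$ has density
\begin{equation}\label{xi}
\kappa_j\,x^{-\alpha_j}(1+x)^{-1},\qquad x>0.
\end{equation}

The number $A(t)$ of arrivals by time $t$ is a GCP with rates $\lambda_1,\dots,\lambda_l$, evaluated at an inverse $\beta$-stable subordinator $Y_0(t)$. Here $0<\beta\leq1$, and $Y_0(t)=t$ if $\beta=1$. Put $\bar\lambda=\sum_mm\lambda_m>0$. The GCP, $Y_0$ and all the $D_j$ and $P_j$ are independent.

The system starts empty and serves customers in order of arrival. A service passes through phases $1,\dots,k$, and {\it phase $j$ ends at the first tick of clock $j$ after it begins}. Other ticks are lost. Let $\cN(t)$ be the number of customers present and $\cS(t)$ the phase in progress, with $\cS(t)=0$ if $\cN(t)=0$. We call $(\cN(t),\cS(t))$ the Erlang queue with multiple clocks.

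\begin{remark}
If instead $Y_0=Y_1=\dots=Y_k$ and $\mu_j=k\mu$, the same rules give the time-changed queue of Pote and Kataria (2025), with the phases numbered in the opposite order. For $k=1$, they give the model with two clocks of Butt {\it et al.} (2023), here with batch arrivals.
\end{remark}

The {\it saturated server} starts at time $0$ and always has a customer. Let $T_n$ be the end of its $n$th phase, with $T_n=0$ for $n\leq0$, and let $X_n=T_n-T_{n-1}$. It completes $C(t)=\max\{m:T_{mk}\leq t\}$ services by time $t$.

\begin{theorem}\label{trec}
The phase durations satisfy
\begin{equation}\label{rec}
X_n=\xi_n(X_{n-1}+\dots+X_{n-k+1})+M_n,\qquad n\geq1,
\end{equation}
where all the $\xi_n$ and $M_n$ are independent, $\xi_n$ has density \eqref{xi} with $j=n$, and $M_n$ has the Mittag-Leffler law of clock $n$.
\end{theorem}
\begin{proof}
After $n-1$ phases, reveal each pair $(D_j,P_j)$ up to the point of $P_j$ that was used last, or up to $0$ if none was used. Apply the strong Markov property to one clock at each step. By induction, the unrevealed increments are independent copies of the original pairs, independent of what has been revealed.

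Clock $n$ has been revealed up to real time $T_{n-k}$. Its fresh subordinator must first pass the known level $T_{n-1}-T_{n-k}=X_{n-1}+\dots+X_{n-k+1}$. By \eqref{xi}, the overshoot is $\xi_n$ times this level. For $n=1$ the level is zero, and we take $\xi_1$ to be an auxiliary variable. The next point of $P_n$ comes an independent exponential time after the passage. The increase of $D_n$ over that time is $M_n$.
\end{proof}

\begin{remark}
With one common clock and common parameters, the durations are just the $M_n$. The first term in \eqref{rec} is the wait for a clock that became inactive while the other phases were being served.
\end{remark}

Let $F(s)$ be the end of a service begun at time $s$, and let $F^m$ be its $m$th iterate. Put $C(s,t)=\#\{m\geq1:F^m(s)\leq t\}$, so that $C(t)=C(0,t)$.

\begin{lemma}\label{ladd}
For $0\leq r\leq s\leq t$, we have
\begin{equation}\label{add}
0\leq C(r,t)-C(r,s)-C(s,t)\leq1.
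\end{equation}
Also, with $A(s)=0$ for $s\leq0$,
\begin{equation}\label{refl}
\cN(t)=\sup_{0\leq s\leq t}\{A(t)-A(s-)-C(s,t)\}.
\end{equation}
\end{lemma}
\begin{proof}
The map $F$ is nondecreasing. If $m=C(r,s)$, then $F^m(r)\leq s<F^{m+1}(r)$. Hence $F^{m+i}(r)\leq F^i(s)\leq F^{m+1+i}(r)$ for all $i$, which gives \eqref{add}.

Let $t_n$ and $d_n$ be the arrival and departure times of customer $n$, and $d_0=0$. Then $d_n=F(\max\{t_n,d_{n-1}\})=\max_{i\leq n}F^{n-i+1}(t_i)$. So the number of departures by time $t$ is the minimum of $A(t)$ and of the numbers $i-1+C(t_i,t)$, $i\leq A(t)$. Subtracting it from $A(t)$ gives \eqref{refl}.
\end{proof}

\section{The scale-free recursion}\label{sec3}
In this section, we drop $M_n$ from \eqref{rec} and introduce a parameter $b\geq1$, which will be needed for the phase probabilities. Consider
\begin{equation}\label{V}
V_n=bV_{n-1}+\xi_n(bV_{n-1}-V_{n-k}),\qquad n\geq1,
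\end{equation}
with positive initial values that satisfy $V_i>bV_{i-1}$ and are independent of $(\xi_n)_{n\geq1}$. Put
\[
y_n=\log\frac{V_n}{bV_{n-1}},\qquad \mathbf y_n=(y_{n-k+2},\dots,y_n),\qquad q=b^{-k}.
\]
Since $e^{y_n}=1+\xi_n(1-qe^{-y_{n-1}-\dots-y_{n-k+1}})$, the sequence $\mathbf y_n$ is a Markov chain whose transition law has period $k$. Define
\[
\Phi(q)=\sum_{r\geq0}U_rq^r,\qquad g_j(q)=\sum_{r\geq0}U_rq^r\big(\psi(1+r)-\psi(\alpha_j+r)\big).
\]
We have $U_r\sim r^{-\delta}/\prod_j\Gamma(\alpha_j)$ and $0<\psi(1+r)-\psi(\alpha_j+r)=O(1/r)$. So $g_j=g_j(1)$ is always finite and is continuous in the indices, while $\Phi(1)<\infty$ if and only if $\delta>1$.

The following identity will be used twice. It is obtained by expanding in powers of $x$:
\begin{equation}\label{id}
\kappa_j\int_0^1\frac{u^{\alpha_j-1}(1-u)^{-\alpha_j}}{1-xu}\,\dd u=\sum_{r\geq0}\frac{(\alpha_j)_r}{r!}x^r=(1-x)^{-\alpha_j},\qquad0\leq x<1.
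\end{equation}

\begin{theorem}\label{tinv}
Suppose that $b>1$ or $\delta>1$. Let $\PP(R=r)=U_rq^r/\Phi(q)$. Let $\nu_n$ be the law of $\mathbf y_n$ under which, given $R=r$, the variables $e^{-y_i}$ are independent with laws $\mathrm{Beta}(\alpha_i+r,1-\alpha_i)$. If $\mathbf y_{n-1}$ has law $\nu_{n-1}$, then $\mathbf y_n$ has law $\nu_n$. Moreover, if $\mathbf y_0$ has a density, then almost surely
\begin{equation}\label{erg}
\lim_{m\to\infty}\frac1m\sum_{i=0}^{m-1}y_{ik+j}=\frac{g_j(q)}{\Phi(q)},\qquad1\leq j\leq k.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{xi}, the transition density of \eqref{V} is
\begin{equation}\label{ker}
\kappa_n\frac{(v_n-bv_{n-1})^{-\alpha_n}(bv_{n-1}-v_{n-k})^{\alpha_n}}{v_n-v_{n-k}},\qquad v_n>bv_{n-1}.
\end{equation}
On positive vectors $(v_{n-k+1},\dots,v_n)$ with $v_i>bv_{i-1}$, consider the infinite measure with density
\begin{equation}\label{w}
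w_n=(bv_n-v_{n-k+1})^{-\alpha_{n+1}}v_n^{\alpha_{n+1}-1}\prod_{i=n-k+2}^n\kappa_i(v_i-bv_{i-1})^{-\alpha_i}v_{i-1}^{\alpha_i-1}.
\end{equation}
The product of $w_{n-1}$ and \eqref{ker} is
\[
\frac1{v_n-v_{n-k}}\prod_{i=n-k+1}^n\kappa_i(v_i-bv_{i-1})^{-\alpha_i}v_{i-1}^{\alpha_i-1}.
\]
We integrate out the oldest variable $s=v_{n-k}$. Write $v=v_{n-k+1}$ and $\alpha=\alpha_{n-k+1}=\alpha_{n+1}$. The substitution $s=uv/b$ and \eqref{id} give
\[
\kappa_{n+1}\int_0^{v/b}\frac{(v-bs)^{-\alpha}s^{\alpha-1}}{v_n-s}\,\dd s=(bv_n-v)^{-\alpha}v_n^{\alpha-1}.
\]
So one step of the chain carries $w_{n-1}$ to $w_n$.

In the coordinates $\mathbf y_n$ and $\ell=\log v_n$, the measure \eqref{w} equals $b^{-\sum_j\alpha_j}$ times
\[
\big(1-qe^{-\sum_iy_i}\big)^{-\alpha_{n+1}}\prod_{i=n-k+2}^n\kappa_i(e^{y_i}-1)^{-\alpha_i}\,\dd y_i\ \dd\ell .
\]
Expand the first factor by the binomial series, and use
\[
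\kappa_i\int_0^\infty e^{-ry}(e^y-1)^{-\alpha_i}\,\dd y=\frac{(\alpha_i)_r}{r!}.
\]
This identifies the displayed measure as $\Phi(q)\,\nu_n\otimes\dd\ell$. A step of the chain translates $\ell$ by $\log b+y_n$, and the evolution of $\mathbf y_n$ does not involve $\ell$. Hence the step carries $\nu_{n-1}$ to $\nu_n$.

The $k$-step transition law has a strictly positive density on $(0,\infty)^{k-1}$. Therefore the chain started from $\nu_0$, taken in blocks of $k$ steps, is stationary and ergodic. Since $\E(y_j\mid R=r)=\psi(1+r)-\psi(\alpha_j+r)$, Birkhoff's theorem gives \eqref{erg} for $\nu_0$-almost every initial state. Finally, $\nu_0$ is equivalent to Lebesgue measure.
\end{proof}

For the rest of this section, let $b=1$. Put $Z_n=V_n-V_{n-1}$ and $S_n=Z_n+\dots+Z_{n-k+2}$. Then
\begin{equation}\label{Z}
Z_n=\xi_nS_{n-1},\qquad \xi_n\leq S_n/S_{n-1}\leq1+\xi_n.
\end{equation}

\begin{proposition}\label{pgam}
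Let $\delta>1$, $V_0=1$ and let $\mathbf y_0$ have law $\nu_0$. Then, almost surely,
\[
\lim_{n\to\infty}\frac kn\log Z_n=\gamma:=\frac{g}{\sum_{r\geq0}U_r}.
\]
\end{proposition}
\begin{proof}
By \eqref{erg}, $(k/n)\log V_n\to\gamma$. Also $Z_n=V_n(1-e^{-y_n})$, and
\begin{equation}\label{integ}
\E|\log(1-e^{-y_n})|=\E\big(\psi(1+R)-\psi(a_n)\big)<\infty,
\end{equation}
because $\sum_rU_r\log(r+2)<\infty$. By the Borel--Cantelli lemma, $\log(1-e^{-y_n})=o(n)$.
\end{proof}

\begin{remark}\label{rex}
For $k=2$, we have $Z_n=\xi_nZ_{n-1}$ and $\gamma=\pi\cot\pi\alpha_1+\pi\cot\pi\alpha_2$. For $k=3$ and equal indices $\alpha<2/3$, Dixon's summation gives, near $u=v=\alpha$,
\[
\sum_{r\geq0}\frac{\Gamma(u+r)\Gamma(v+r)^2}{r!\,\Gamma(1+u-v+r)^2}=\frac{\Gamma(u/2)\Gamma(v)^2\Gamma(1+u/2-2v)}{2\,\Gamma(1+u/2-v)^2\,\Gamma(1+u-2v)}.
\]
Applying $-2\partial_u-\frac12\partial_v$ to the logarithm at that point yields $\gamma=\pi\cot\pi\alpha+\pi\cot(\pi\alpha/2)$.
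\end{remark}

\begin{remark}
For $b=1$, \eqref{V} says that $V$ is harmonic for a random walk with steps $+1$ and $-(k-1)$ in a Dirichlet environment. The cancellation in the proof of Theorem \ref{tinv} is analogous to the time reversal of such environments used by Sabot and Tournier (2011).
\end{remark}

At $\delta=1$, the normalizing series $\Phi(1)$ diverges. Its rate of divergence determines the variance in the next result.

\begin{proposition}\label{pcrit}
Let $\delta=1$ and let $(Z_{2-k},\dots,Z_0)$ have the Dirichlet law with parameters $(a_{2-k},\dots,a_0)$. Then, as $m\to\infty$, the process $m^{-1/2}\log Z_{\lfloor mkt\rfloor}$, $0\leq t\leq1$, converges weakly to $\sigma W(t)$. Here $W$ is a standard Brownian motion and
\[
\sigma^2=2g\prod_{j=1}^k\Gamma(\alpha_j).
\]
\end{proposition}
\begin{proof}
Replace each $\alpha_j$ by $\alpha_j-\eta/k$, where $\eta\geq0$ is small, so that $\delta=1+\eta$. All bounds below are uniform in $\eta$. For $x\in[0,1]^k$ with $\max_jx_j=1$, put
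\[
H(x)=\int_0^\infty\Big(\prod_{j=1}^k(t+x_j)^{-a_j}-(t+1)^{-\delta}\Big)\dd t.
\]
The integrand is nonnegative. It is at most $t^{-(\delta-\min_ja_j)}$ for $t\leq1$, and at most $Kt^{-2}$ for $t\geq1$. So $0\leq H\leq K$, and $H$ is continuous in $\eta$. For $\eta>0$,
\begin{equation}\label{H}
\int_0^\infty\prod_{j=1}^k(t+x_j)^{-a_j}\,\dd t=\frac{1+\eta H(x)}{\eta}.
\end{equation}
By \eqref{Z}, the direction $\Theta_n=(Z_{n-k+2},\dots,Z_n)/S_n$ is a Markov chain.

{\it Step 1: the law of the direction.} Let $\eta>0$. In \eqref{w}, use the variables $S=v_n-v_{n-k+1}$, $\theta_i=(v_i-v_{i-1})/S$ and $t=v_{n-k+1}/S$, and write $x_i'=(v_i-v_{n-k+1})/S$. The measure becomes
\[
\prod_{i=n-k+2}^n\kappa_i\theta_i^{a_i-1}\,\dd\theta\ \prod_{i=n-k+1}^n(t+x_i')^{-a_{i+1}}\,\dd t\ \frac{\dd S}{S},
\]
where $\dd\theta$ is Lebesgue measure on the simplex, a unit point mass if $k=2$. For fixed $(\theta,t)$ we have $\dd S/S=\dd\ell$. Integrate out $t$ by \eqref{H}. Under $\nu_n$, the density of $\Theta_n$ is then
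\[
\frac{1+O(\eta)}{\eta\,\Phi(1)}\prod_{i=n-k+2}^n\kappa_i\theta_i^{a_i-1}.
\]
As $\eta\downarrow0$, this law converges in total variation to the Dirichlet law. So do the laws of the $\xi_n$ to their limits, and hence the Dirichlet laws are carried into one another at $\eta=0$. The density has total mass one, $\kappa_i\Gamma(a_i)=1/\Gamma(\alpha_i)$ and $\delta-a_{n+1}\to\alpha_{n+1}$. Therefore
\begin{equation}\label{pole}
\eta\,\Phi(1)\to1\Big/\prod_{j=1}^k\Gamma(\alpha_j).
\end{equation}

{\it Step 2: a martingale.} Let $t>V_{n-1}$. In \eqref{ker}, substitute $v_n=t-u(t-V_{n-1})$ and apply \eqref{id}. This gives
\[
\E\big((t-V_n)^{-a_n}\mathbf 1_{\{V_n<t\}}\,\big|\,V_{n-1},\dots,V_{n-k}\big)=(t-V_{n-k})^{-a_n}.
\]
By Tonelli's theorem and $a_{n-k}=a_n$, it follows that for $\eta>0$
\[
h_n=\int_{V_n}^\infty\prod_{i=n-k+1}^n(t-V_i)^{-a_i}\,\dd t
\]
has conditional mean $h_{n-1}$. Let $H_n$ be the value of $H$ at $x_i=(V_n-V_i)/S_n$, which is a function of $\Theta_n$. By \eqref{H}, $\eta h_n=e^{-\eta\phi_n}$, where
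\[
\phi_n=\log S_n-\eta^{-1}\log(1+\eta H_n).
\]
For $\eta=0$, put $\phi_n=\log S_n-H_n$.

The increment $\Delta_n=\phi_n-\phi_{n-1}$ is a function of $(\Theta_{n-1},\xi_n)$ and is continuous in $\eta$. By \eqref{Z}, $|\Delta_n|\leq K+|\log\xi_n|$, and $|\log\xi_n|$ has an exponential moment bounded uniformly in $\eta$. Expanding the identity $\E(e^{-\eta\Delta_n}\mid\Theta_{n-1})=1$, we get
\begin{equation}\label{taylor}
\E(\Delta_n\mid\Theta_{n-1})=\tfrac\eta2\,\E(\Delta_n^2\mid\Theta_{n-1})+O(\eta^2).
\end{equation}
Letting $\eta\downarrow0$ shows that $\phi_n$ is a martingale when $\eta=0$.

{\it Step 3: its variance.} Let $\eta>0$ and start from $\nu_0$. The difference $\phi_n-\log V_n$ is a function of $\mathbf y_n$, and it is integrable by \eqref{integ}. Hence $\sum_{n=1}^k\E\Delta_n=\E\log(V_k/V_0)=g/\Phi(1)$. Take expectations in \eqref{taylor}, sum over $1\leq n\leq k$ and divide by $\eta$. By Step 1 and \eqref{pole}, we obtain at $\eta=0$
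\[
\sum_{n=1}^k\E\Delta_n^2=\lim_{\eta\downarrow0}\frac{2g}{\eta\,\Phi(1)}=\sigma^2.
\]

Now let $\eta=0$. The $k$-step transition law of $\Theta_n$ has a positive density. So the martingale differences $\phi_{mk}-\phi_{(m-1)k}$ are stationary and ergodic, with variance $\sigma^2$. The invariance principle for such sequences applies (see Billingsley (1999), Section 18). Finally, $\max_{i\leq n}|\log\xi_i|=O(\log n)$ almost surely. Thus $\log Z_n=\phi_{k\lfloor n/k\rfloor}+O(\log n)$, and the result follows.
\end{proof}

\section{Long-time behaviour of the queue}\label{sec4}
We first transfer the results of Section \ref{sec3} to the actual phase durations. The comparison of a perpetuity with its largest term is familiar in the scalar case (see Hitczenko and Weso{\l}owski (2011)).

\begin{lemma}\label{lcomp}
Let $Z$ solve \eqref{Z} with positive initial values and with the same $\xi_n$ as in \eqref{rec}. Then, almost surely,
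\[
\log T_n=\max_{1\leq i\leq j\leq n}\log(Z_j/Z_i)+O(\log n).
\]
\end{lemma}
\begin{proof}
The $\xi_i$ and $M_i$ have finite moments of small positive and negative orders. By the Borel--Cantelli lemma, for large $n$ all those with $i\leq n+k$ lie in $[n^{-K},n^K]$.

Put $\rho_j=X_j/Z_j$, so that $\rho_j=0$ for $j\leq0$. By \eqref{rec}, $\rho_j$ is $M_j/Z_j$ plus a weighted average of $\rho_{j-1},\dots,\rho_{j-k+1}$. Induction gives, for $1\leq i\leq j$,
\[
\min_{i\leq m\leq i+k-2}\frac{M_m}{Z_m}\leq\rho_j\leq\sum_{m=1}^j\frac{M_m}{Z_m}.
\]
By \eqref{Z}, $Z_m\leq n^KZ_i$ when $i\leq n$ and $i\leq m\leq i+k-2$. The claim follows from these bounds and $\max_{j\leq n}X_j\leq T_n\leq n\max_{j\leq n}X_j$.
\end{proof}

\subsection{Number of completed services}
Let $\cI=\cR_1\cap\dots\cap\cR_k$. We use the following known result. The intersection of two independent stable regenerative sets of indices $\alpha$ and $\alpha'$, with $\alpha+\alpha'>1$, is a stable regenerative set of index $\alpha+\alpha'-1$ (see Hawkes (1977), Fitzsimmons {\it et al.} (1985)). By iteration, if $\delta<1$, then $\cI$ is the closed range of a stable subordinator $D_*$ of index $1-\delta$. Its inverse $Y_*$ is the local time of $\cI$, and $Y_*(t)$ is determined by $\cI\cap[0,t]$.

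\begin{theorem}\label{tmain}
Let $k\geq2$, $\alpha_j\in(0,1)$ and $\mu_j>0$. The following hold as $t\to\infty$.
\begin{enumerate}
\item[(i)] If $\delta<1$, there is a constant $c\in(0,\infty)$ such that $C(t)/Y_*(t)\to c$ almost surely.
\item[(ii)] If $\delta=1$, then $\sigma^2C(t)/(\log t)^2$ converges in law to $\tau=\inf\{s:|W(s)|=1\}$, with $\sigma^2$ as in Proposition \ref{pcrit}.
\item[(iii)] If $\delta>1$, then $C(t)/\log t\to1/\gamma$ almost surely, with $\gamma$ as in Proposition \ref{pgam}.
\end{enumerate}
\end{theorem}
\begin{proof}
(iii) By Proposition \ref{pgam} and Lemma \ref{lcomp}, $m^{-1}\log T_{mk}\to\gamma>0$ almost surely. The result follows by inversion.

(ii) By Proposition \ref{pcrit} and Lemma \ref{lcomp}, $m^{-1/2}\log T_{mk}$ converges in law to $\sigma\max_{0\leq s\leq u\leq1}(W(u)-W(s))$. By L\'evy's theorem, this has the law of $\sigma\max_{[0,1]}|W|$. For $x>0$ and $m=\lceil x(\log t)^2\rceil$, we get
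\[
\PP(C(t)\geq m)=\PP(T_{mk}\leq t)\to\PP\Big(\sigma\sqrt x\max_{[0,1]}|W|\leq1\Big)=\PP(\tau\geq\sigma^2x).
\]

(i) We first bound $\E C(t)$. Call a tick of clock $i$ {\it good} if every other clock ticks before the next tick of clock $i$. Every completed service contains a good tick. To see this, take the last tick of each clock during the service and choose the earliest of them. By \eqref{xi}, the probability that clock $j$ ticks in $(s,s+x)$ is at most $K(x/s)^{a_j}$. The renewal property and independence of the clocks give
\begin{equation}\label{mean}
\E C(t)\leq K\sum_{i=1}^k\int_0^ts^{-a_i}\,\E\big((M_i/s)^{\delta-a_i}\big)\,\dd s\leq Kt^{1-\delta}.
\end{equation}
The moment is finite because $\delta-a_i<\alpha_i$.

The overshoot processes $e_j(t)-t$ are independent Feller processes, with local times $Y_j$ at zero. So the vector formed by them is strong Markov. Each $\zeta_n=D_*(n)$ is a stopping time for this vector. It is also a limit from the right of points of $\cI$, so all the overshoots vanish at $\zeta_n$. Given the $Y_j$, the ticks are independent Poisson processes with intensities $\mu_j\,\dd Y_j$. It follows that the intervals $(\zeta_{n-1},\zeta_n]$, together with the ticks in them, are independent and identically distributed up to translation.

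By \eqref{add}, the stationary array $C(\zeta_m,\zeta_n)$ is superadditive, and it becomes subadditive after adding $1$. If $\E C(\zeta_1)<\infty$, Kingman's subadditive ergodic theorem shows that $C(\zeta_n)/n$ converges almost surely to $c=\sup_n\E C(\zeta_n)/n$. Otherwise, the strong law gives the same conclusion with $c=\infty$. We have $c>0$ because $C(\zeta_n)\to\infty$. By monotonicity, $C(t)/Y_*(t)\to c$ almost surely. Since $t^{\delta-1}Y_*(t)$ has the law of $Y_*(1)>0$, the bound \eqref{mean} excludes $c=\infty$.
\end{proof}

\begin{remark}
Take $\alpha_j=1/2$ for all $j$. For $k=2$, we have $\sigma^2=2\,\mathrm{Var}(\log\xi_1)=2\pi^2$, so $C(t)/(\log t)^2$ converges in law to $\tau/(2\pi^2)$. For $k=3$, Remark \ref{rex} gives $C(t)\sim\pi^{-1}\log t$ almost surely. With one common clock, $C(t)$ has order $\sqrt t$ for every $k$.
\end{remark}

\subsection{Queue length process}
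The next result shows that the indices decide whether the server can keep up with the arrivals. The balance between the rates matters only when $\beta=1-\delta$.

\begin{theorem}\label{tqueue}
As $t\to\infty$, $\cN(t)/t^\beta$ converges in law to
\begin{enumerate}
\item[(i)] $\bar\lambda Y_0(1)$, if $\beta>1-\delta$;
\item[(ii)] $\sup_{0\leq s\leq1}\{\bar\lambda(Y_0(1)-Y_0(s))-c(Y_*(1)-Y_*(s))\}$, if $\beta=1-\delta$;
\item[(iii)] $\bar\lambda(Y_0(1)-Y_0(G))$, if $\beta<1-\delta$.
\end{enumerate}
Here $G$ has law $\mathrm{Beta}(1-\delta,\delta)$ and is independent of $Y_0$. In case (iii), we also have $\PP(\cN(t)=0)\to\PP(G_0<G)$, where $G_0$ has law $\mathrm{Beta}(\beta,1-\beta)$ and is independent of $G$.
\end{theorem}
\begin{proof}
By the strong law for the GCP and self-similarity,
\[
\sup_{s\leq t}|A(s)-\bar\lambda Y_0(s)|=o_P(t^\beta).
\]
If $\delta<1$, Theorem \ref{tmain} gives in the same way
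\[
\sup_{s\leq t}|C(s)-cY_*(s)|=o_P(t^{1-\delta}).
\]
In case (i), $C(t)=o_P(t^\beta)$ and $A(t)-C(t)\leq\cN(t)\leq A(t)$, which proves the claim. In case (ii), replace $C(s,t)$ by $C(t)-C(s)$ in \eqref{refl}. The error is at most $1$ by \eqref{add}, and the claim follows from the two approximations.

In case (iii), let $G_t$ be the last point of $\cI$ in $[0,t]$. Then $G_t/t$ has the law of $G$. Fix $\varepsilon>0$. The local time $Y_*$ increases in every left neighbourhood of $G_t$. Hence, by scaling and \eqref{add}, with probability tending to one we have $C(s,t)>A(t)$ for all $0\leq s\leq G_t-\varepsilon t$. On that event, \eqref{refl} gives
\begin{equation}\label{up}
\cN(t)\leq A(t)-A(G_t-\varepsilon t).
\end{equation}

For the lower bound, put $s=\min\{G_t+\varepsilon t,t\}$. The compact interval $[s,t]$ misses $\cI$ almost surely. So its subintervals that meet every $\cR_j$ have lengths bounded away from zero. The maximal number of disjoint such subintervals is therefore finite, and its law does not depend on $t$. This number bounds $C(s,t)$. Thus \eqref{refl} gives $\cN(t)\geq A(t)-A(s)-O_P(1)$. Letting $\varepsilon\downarrow0$ and using the continuity of $Y_0$ proves (iii).

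Let $G_0$ be the last point of increase of $Y_0$ in $[0,1]$. Almost surely, the limit in (iii) vanishes exactly when $G_0<G$. By the portmanteau theorem, $\limsup\PP(\cN(t)=0)\leq\PP(G_0<G)$. If $Y_0$ is constant on $[G_t-\varepsilon t,t]$, the right side of \eqref{up} is zero. Hence $\liminf\PP(\cN(t)=0)\geq\PP(G_0<G-\varepsilon)$ for every $\varepsilon>0$.
\end{proof}

\begin{remark}
The analogues of (i) and (ii) for one phase and single arrivals are contained in Theorem 3.6 of the arXiv version of Butt {\it et al.} (2023). If all $k+1$ clocks have the same index $\alpha$, then $1-\delta=1-k(1-\alpha)<\alpha$, so (i) applies. The proportion of customers served then tends to zero in probability, however light the traffic. With one common clock, the queue is stable for $\bar\lambda<\mu$.
\end{remark}

\subsection{Phase probabilities}
Let $J(t)$ be the phase of the saturated server at time $t$. The formula for its limit law is the same on both sides of the threshold $\delta=1$.

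\begin{theorem}\label{tphase}
For $k\geq2$ and all $\alpha_j\in(0,1)$, $\mu_j>0$, we have
\[
\lim_{t\to\infty}\PP(J(t)=j)=\frac{g_j}{g},\qquad1\leq j\leq k,
\]
with $g_j$ as in \eqref{const}. If $\beta>1-\delta$, then $\PP(\cS(t)=j)$ has the same limit.
\end{theorem}
\begin{proof}
For $b\geq1$, let the {\it $b$-server} end a phase $j$ begun at time $s$ at time $e_j(bs)$. Start it at a fixed time $V_0>0$. By the argument of Theorem \ref{trec}, its completion times $V_n$ satisfy \eqref{V}, with $V_{n-k}$ replaced by $0$ for $n\leq k$. For $b=1$ and $n\geq1$, the time $V_n$ has a continuous law. Almost surely, it is a limit from the right of points of the range just used, and it does not belong to the next range.

{\it Step 1: a pattern that erases the past.} We claim that almost surely there are $0<x_2<\dots<x_k<s<1$, with $s$ rational, such that
\begin{equation}\label{sync}
x_j\in\cR_j\ \ (2\leq j\leq k),\qquad\cR_1\cap[x_2,s]=\emptyset,\qquad\cI\cap[s,1]=\emptyset.
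\end{equation}
The set $\cR_j$ has the law of the zero set of a Bessel process of dimension $2-2\alpha_j$ started at $0$ (see Bertoin (1999)). That process is invariant under time inversion (see Shiga and Watanabe (1973)). So $\cR_j'=\{0\}\cup\{1/x:x\in\cR_j,\,x>0\}$ has the same law as $\cR_j$.

Run the $1$-server on the sets $\cR_j'$ from time $1$, in the cyclic order $1,k,k-1,\dots,2$. It cannot jump over a point common to all these sets, and almost surely it does not land on one. Let $V_n$, $n>k$, be a completion time on $\cR_1'$. Consider the event that $\xi_{n+1}\geq1$ and $\xi_{n+2},\dots,\xi_{n+k-1}\leq1$. On it, \eqref{V} gives
\[
V_{n+k-1}-V_n\leq V_{n+k-1}-V_{n+1-k}\leq2^{k-2}(V_{n+1}-V_{n+1-k})\leq2^{k-1}(V_{n+1}-V_n).
\]
The part of $\cR_1'$ beyond $V_n$ is a fresh copy, independent of these times. Given the event, it misses $[V_{n+1},V_{n+k-1}]$ with probability at least $\PP(\mathrm{Beta}(\alpha_1,a_1)<2^{1-k})$. So each cycle has a conditional probability of such a miss that is bounded away from zero, and some cycle has one. Invert time to obtain $x_2,\dots,x_k$, and choose a rational $s$ slightly larger than $x_k$. This proves the claim.

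{\it Step 2: a common limit.} Let $s$ be the first rational, in a fixed enumeration, for which \eqref{sync} can be satisfied. Start the $1$-server in phase $1$ at time $s$. It completes finitely many phases by time $1$, since an accumulation point of completions would lie in $\cI$. Let $J_*$ be its phase at time $1$. Let $E_\varepsilon$ be the event that \eqref{sync} holds for this $s$ with some $x_2>\varepsilon$. Then $\PP(E_\varepsilon)\to1$ as $\varepsilon\downarrow0$.

Divide time by $t$ in the original model. The law of the ranges is unchanged, and the tick intensities become $t^{\alpha_j}\mu_j\,\dd Y_j$. Given the ranges, any open interval that meets $\cR_j$ contains a tick with probability tending to one as $t\to\infty$.

On $E_\varepsilon$, consider a server that works throughout $[\varepsilon,1]$, from any initial phase. Ticks close to $x_2,\dots,x_k$ bring it to phase $1$, and it stays there until time $s$. Each of its next completions then falls just to the right of the corresponding completion $V_n$ of the $1$-server. This follows by induction, because $e_{n+1}$ is constant near $V_n$, and $V_{n+1}$ is a limit from the right of points of $\cR_{n+1}$. So on $E_\varepsilon$, outside an event of vanishing probability, the phase at time $1$ is $J_*$ for every initial phase.

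It follows that $\PP(J(t)=j)\to\PP(J_*=j)$. If $\beta>1-\delta$, then $A(\varepsilon t)>C(t)$ with probability tending to one. The queue is then nonempty throughout $[\varepsilon t,t]$, so the same limit holds for $\cS(t)$.

The same argument shows that, on $E_\varepsilon$ and for all $b$ close enough to $1$, every $b$-server started before time $\varepsilon$ is in phase $J_*$ at time $1$. Let $J_b(t)$ be the phase of the $b$-server started at time $1$. By scaling,
\begin{equation}\label{blim}
\lim_{b\downarrow1}\limsup_{t\to\infty}|\PP(J_b(t)=j)-\PP(J_*=j)|=0.
\end{equation}

{\it Step 3: the value of the limit.} Let $b>1$. On the logarithmic time scale, the $n$th phase of the $b$-server lasts $\log b+y_n$. The vector $\mathbf y_k$ has a density, so \eqref{erg} gives almost surely
\[
\frac1{\log t}\int_1^t\mathbf 1_{\{J_b(u)=j\}}\frac{\dd u}u\to\frac{\Phi(q)\log b+g_j(q)}{k\,\Phi(q)\log b+\sum_ig_i(q)}.
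\]
Take expectations and let $b\downarrow1$. Since $U_r\to0$, we have $(1-q)\Phi(q)\to0$, and hence $\Phi(q)\log b\to0$. Also $g_j(q)\to g_j$. By \eqref{blim}, $\PP(J_*=j)=g_j/g$.
\end{proof}

\begin{remark}
In the Markovian server, the long-run probability of phase $j$ is proportional to $1/\mu_j$. With independent clocks, the rates disappear from the answer and only the indices remain.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ALP08} Asci, C., Letac, G. and Piccioni, M. (2008). Beta-hypergeometric distributions and random continued fractions. {\it Statist. Probab. Lett.} 78.
\bibitem{AC} Ascione, G. and Caputo, L. (2026). Scaling limits for some Mittag-Leffler queues. arXiv:2602.16521.
\bibitem{ALP20} Ascione, G., Leonenko, N. and Pirozzi, E. (2020). Fractional Erlang queues. {\it Stochastic Process. Appl.} 130.
\bibitem{Be} Bertoin, J. (1999). Subordinators: examples and applications. {\it Lecture Notes in Math.} 1717, Springer.
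\bibitem{Bi} Billingsley, P. (1999). {\it Convergence of Probability Measures}, 2nd ed. Wiley.
\bibitem{BGS} Butt, J., Georgiou, N. and Scalas, E. (2023). Queuing models with Mittag-Leffler inter-event times. {\it Fract. Calc. Appl. Anal.} 26. arXiv:2211.13127.
\bibitem{CPP} Cahoy, D. O., Polito, F. and Phoha, V. (2015). Transient behavior of fractional queues and related processes. {\it Methodol. Comput. Appl. Probab.} 17.
\bibitem{DMM} Di Crescenzo, A., Martinucci, B. and Meoli, A. (2016). A fractional counting process and its connection with the Poisson process. {\it ALEA} 13.
\bibitem{FFM} Fitzsimmons, P. J., Fristedt, B. and Maisonneuve, B. (1985). Intersections and limits of regenerative sets. {\it Z. Wahrsch. Verw. Gebiete} 70.
\bibitem{FGS} Fontes, L. R., Gomes, P. A. and Sanchis, R. (2021). Contact process under heavy-tailed renewals on finite graphs. {\it Bernoulli} 27.
\bibitem{GLW} Griffiths, J. D., Leonenko, G. M. and Williams, J. E. (2006). The transient solution to $M/E_k/1$ queue. {\it Oper. Res. Lett.} 34.
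\bibitem{Ha} Hawkes, J. (1977). Intersections of Markov random sets. {\it Z. Wahrsch. Verw. Gebiete} 37.
\bibitem{HW} Hitczenko, P. and Weso{\l}owski, J. (2011). Renorming divergent perpetuities. {\it Bernoulli} 17.
\bibitem{Ke} Kemperman, J. H. B. (1974). The oscillating random walk. {\it Stochastic Process. Appl.} 2.
\bibitem{Lu} Luchak, G. (1956). The solution of the single-channel queuing equations characterized by a time-dependent Poisson-distributed arrival rate and a general class of holding times. {\it Oper. Res.} 4.
\bibitem{MNV} Meerschaert, M. M., Nane, E. and Vellaisamy, P. (2011). The fractional Poisson process and the inverse stable subordinator. {\it Electron. J. Probab.} 16.
\bibitem{PK} Pote, R. B. and Kataria, K. K. (2025). On Erlang queue with multiple arrivals and its time-changed variant. arXiv preprint.
\bibitem{RF} Rogozin, B. A. and Foss, S. G. (1978). Recurrency of an oscillating random walk. {\it Theory Probab. Appl.} 23.
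\bibitem{ST} Sabot, C. and Tournier, L. (2011). Reversed Dirichlet environment and directional transience of random walks in Dirichlet environment. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} 47.
\bibitem{SW} Shiga, T. and Watanabe, S. (1973). Bessel diffusions as a one-parameter family of diffusion processes. {\it Z. Wahrsch. Verw. Gebiete} 27.
\bibitem{SLAM} Speidel, L., Lambiotte, R., Aihara, K. and Masuda, N. (2015). Steady state and mean recurrence time for random walks on stochastic temporal networks. {\it Phys. Rev. E} 91.
\end{thebibliography}
\end{document}
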